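# The Price of Transparency in Crowdsourced Exploration

Claude

*Autonomous unpublished manuscript*

A review platform can induce self-interested consumers to explore because it knows more than they do. We ask how much of this advantage it needs. We use the Beta–Bernoulli model of Papanastasiou, Bimpikis and Savva (2018), with commitment and a known horizon $T$, and require that consumer $t$ see the entire record except for the latest $\max\{L,\lfloor\alpha t\rfloor\}$ reviews. With a fixed lag ($\alpha=0$) and any fixed number of unknown providers, the optimal Bayesian regret is $\Theta(T/L+\log^2T)$. A proportional lag is far more powerful. For every fixed $\alpha\in(0,1)$ and a suitable $L$ of order $\log T$, exactly incentive-compatible recommendations achieve regret $O(\log^5T)$, against a lower bound of order $\alpha^{-1}\log^2T$. When one unknown provider faces a known incumbent and is initially favored, we find the price of transparency exactly: if $\log^2T\le L=T^{o(1)}$, the optimal regret is asymptotically $1/\alpha$ times the first-best regret. Analogous results hold under discounting.

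*Key words:* social learning, incentivized exploration, delayed disclosure, multi-armed bandits

## 1. Introduction

Consumers who can read every review choose the provider that currently looks best, so a good provider with an unlucky start may never be tried again. Papanastasiou, Bimpikis and Savva (2018), henceforth PBS, show that a platform can counter this by pooling different histories into one message. They also identify the resulting trade-off between accuracy and consumer surplus as a matter of practical concern, and give an example in which little accuracy needs to be sacrificed.

The general form of this trade-off matters because the usual theory lets the platform keep its record secret indefinitely. Few review platforms could do so. Reviewers expect their reports to appear, and users or regulators may wish to compare past recommendations with the data behind them. A platform can more plausibly *delay* publication. PBS mention one that leaves providers out of its rankings until enough reviews have arrived.

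We therefore add a publication requirement to their model. The platform may send any message, but each consumer also reads the full record up to a recent date. This undermines the standard way of inducing exploration, in which early discoveries give every later consumer a reason to trust the platform. Once a discovery is published, it no longer provides that reason.

Our analysis rests on a budget constraint: a consumer will bear only as much exploration cost as the unpublished reviews are worth to her. It follows that if a fraction $\alpha$ of the record is unpublished, then exploration after an initial phase can account for at most a fraction $\alpha$ of total regret. The remainder is the cost of deciding in ignorance.

We first study one unknown provider competing with a known incumbent. Here the budget bound is asymptotically attained, and the optimal regret is $1/\alpha$ times that of a designer who dictates choices (Proposition 1). This requires that the unknown provider be initially favored and that there be a short confidential phase at the start.

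We then let all qualities be unknown. A fixed lag $L$ leads to regret of exact order $T/L+\log^2T$ (Proposition 2). Up to a constant factor, a permanent lag is thus worth no more than a single initial blackout of the same length. In contrast, any proportional lag permits polylogarithmic regret after a logarithmic confidential phase (Proposition 3). Learning can be nearly efficient even when almost every consumer reads 99% of all earlier reviews. For this last case our upper and lower bounds differ by a factor of $\log^3T$, which we have not closed.

## 2. Related Literature

Exploration through information design was introduced by Kremer et al. (2014) and Che and Hörner (2018), and is a dynamic form of Bayesian persuasion (Kamenica and Gentzkow 2011). PBS formulate the discounted problem with stochastic outcomes. They show that first best is implementable against an incumbent when the unknown provider is initially preferred. Mansour et al. (2020) obtain optimal regret rates by hiding occasional exploration among exploitation. Sellke and Slivkins (2023) show that Thompson sampling is incentive-compatible after a warm start. In all of this work, the platform controls everything that consumers learn about the past.

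We borrow two ideas from it. One is hidden exploration. The other is that the probability of exploring can grow geometrically, because earlier experiments pay for later ones; Sellke and Slivkins develop this for stochastic rewards. Our additional difficulty is that the proceeds of each experiment expire on publication.

A second stream limits the platform's control of information. Full disclosure causes linear regret (Slivkins 2023, Banihashem et al. 2023). Bahar et al. (2016) let agents observe their neighbors' actions, and Chakarov et al. (2026) let them hold outside information. Both assume deterministic rewards, so one trial reveals a provider's quality. Immorlica et al. (2020) obtain near-optimal regret by showing selected subhistories to frequentist agents, with the platform choosing what each agent sees. To our knowledge, the optimal regret under mandatory delayed publication has not been characterized.

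Finally, the $\log^2T$ order of first-best Bayesian regret and the form of its constant are due to Lai (1987). Our lower bounds combine the budget constraint with change-of-measure arguments in the tradition of Lai and Robbins (1985). The exploration cost that we track is the subsidy that a fully transparent platform would have to pay in the model of Frazier et al. (2014).

## 3. Model Description

There are $K\ge2$ providers. A visit to provider $i$ yields reward one with probability $p_i$ and zero otherwise, independently across visits given the qualities. In the *general case*, the $p_i$ have independent Beta priors with positive integer parameters. In the *incumbent case*, provider $A$ has quality $p$ with such a prior, and provider $B$ has known quality $b\in(0,1)$.

In each period $t=1,\dots,T$, a new consumer receives a message, chooses a provider $a_t$ to maximize her expected reward, and reports the outcome. She knows $t$, the priors and the platform's policy. The platform commits to this policy, which may be randomized and may depend on $T$. Let $\mathcal F_t$ be the record of choices and outcomes before period $t$, and let $r_t^i=E[p_i\mid\mathcal F_t]$. The *leader* is the provider with the highest $r_t^i$, with ties broken by index. A recommendation of the leader is *myopic*.

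A *publication requirement* consists of an integer $L\ge0$ and a fraction $\alpha\in[0,1)$. Besides her message, consumer $t$ observes $\mathcal F_{s(t)}$, where
$$s(t)=\max\big\{1,\;t-\max\{L,\lfloor\alpha t\rfloor\}\big\}.$$
The case $L=\alpha=0$ is full information, and $L\ge T$ leaves the platform unrestricted. We write $\beta=1-\alpha$, and say that period $\sigma$ is *hidden* at $t$ if $\sigma\ge s(t)$. This holds whenever $t\le\max\{L,\sigma/\beta\}$.

The platform maximizes consumer surplus. Equivalently, it minimizes the regret
$$R=\sum_{t\le T}E[p^*-p_{a_t}],\qquad p^*=\max_ip_i.$$
We write $R_T(L,\alpha)$ for the optimal regret under the requirement, and $R_T^*$ for the optimal regret when choices can be dictated.

## 4. Analysis Preliminaries

**Incentive-Compatible Recommendations.** Replacing each message by the choice that it induces leaves outcomes unchanged. As in PBS, we can therefore restrict attention to recommendations that are followed.

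**Definition 1.** An *incentive-compatible recommendation policy* (ICRP) satisfies
$$E\big[(p_i-p_j)\mathbf 1\{a_t=i\}\mid\mathcal F_{s(t)}\big]\ge0\quad\text{for all }t,i,j.\tag{1}$$

Under an ICRP, the published record also reveals all old recommendations. It suffices to verify (1) given a longer record than $\mathcal F_{s(t)}$. Myopic recommendations always contribute a nonnegative amount to its left side.

**The Exploration Budget.** Regret in period $t$ is the sum of an *ignorance cost* and an *exploration cost*,
$$v_t=E\big[p^*-\max_ir_t^i\big],\qquad \xi_t=E\big[\max_ir_t^i-r_t^{a_t}\big].$$
By Jensen's inequality, $v_t$ is nonincreasing.

**Lemma 1.** *Every ICRP satisfies $\xi_t\le v_{s(t)}-v_t$. If $\alpha>0$, it also satisfies*
$$\sum_{L/\alpha<t\le T}\xi_t\le\alpha R.$$

All proofs are in the Appendix. The difference $v_{s(t)}-v_t$ is the value of the unpublished reviews. A platform that learns quickly soon has little of value left to conceal, and it must then stop exploring.

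## 5. Simple Case: An Incumbent Provider

Let $\varphi$ be the prior density of $p$, and put $\kappa=\varphi(b)\,b(1-b)/2$. We assume $E[p]\ge b$, since otherwise no ICRP ever tries $A$.

**Proposition 1.** *In the incumbent case with $E[p]\ge b$, fix $\alpha\in(0,1)$ and let $\log^2T\le L=T^{o(1)}$. As $T\to\infty$,*
$$R_T^*\sim\kappa\log^2T\qquad\text{and}\qquad R_T(L,\alpha)\sim\frac{\kappa}{\alpha}\log^2T.$$

Asymptotically, publishing the older half of the record doubles regret, and publishing 90% multiplies it by ten. The factor depends on neither the prior nor the incumbent's quality.

The intuition for attaining the bound is as follows. Suppose that $A$ trails, that learning its quality is worth $V$ per period, and that settling the matter would require exploration of total cost $X$. A comparatively cheap test captures almost all of $V$. If the test is run in period $t$, it stays hidden for another $\alpha t/\beta$ periods, so it can finance exploration costing $V\alpha t/\beta$. The platform waits until this amount reaches $X$. Waiting costs $Vt=\beta X/\alpha$, and the total cost is $X/\alpha$.

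The platform cannot simply stop exploring while it waits. Its hidden reviews would then contain nothing about $A$, and no consumer could be persuaded to run the test. Our policy keeps a small and declining probability of experimentation throughout the wait. When the time comes, it raises that probability geometrically to one.

## 6. General Case

We now let all $K$ qualities be unknown, with $K$ and the priors fixed.

### 6.1. A Fixed Lag

**Proposition 2.** *In the general case, there are constants $c,C>0$, depending only on the priors, such that for all large $T$ and all $L\ge1$,*
$$c\Big(\frac TL+\log^2T\Big)\le R_T(L,0)\le C\Big(\frac TL+\log^2T\Big).$$
*Moreover, $R_T^*=\Theta(\log^2T)$. The upper bound is achieved by a policy that is fully transparent after period $L$.*

Consider two providers whose qualities differ by about $h$. Telling them apart costs about $1/h$. The answer is worth $h$ per period and can be concealed for $L$ periods. The platform therefore cannot afford to resolve differences much below $L^{-1/2}$, and these differences cost about $1/L$ per consumer.

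### 6.2. A Proportional Lag

**Proposition 3.** *In the general case, there is $c>0$, depending only on the priors, with the following property. For every $\alpha\in(0,1)$ there is $C_\alpha$, which also depends on the priors, such that for all large $T$:*

*(i) if $L\ge C_\alpha\log T$, then $R_T(L,\alpha)\le C_\alpha\log^5T$;*

*(ii) if $L\le T^{1/4}$, then $R_T(L,\alpha)\ge(c/\alpha)\log^2T$.*

The policy works in epochs of geometrically increasing length. In each epoch, every provider that might still be best receives a very unlikely probe. Consumers in the next epoch cannot yet see whether the probe succeeded, which gives them a very small reason to follow a recommendation of that provider. Geometric growth turns this small margin into substantial exploration, at a cost that is only logarithmic in the margin.

## 7. Extensions

### 7.1. Discounted Surplus

PBS use an infinite horizon with discount factor $\delta$, where first best is the Gittins index policy. Define $R_\delta(L,\alpha)$ and $R_\delta^*$ using the regret $\sum_{t\ge1}\delta^{t-1}E[p^*-p_{a_t}]$, and let $H=1/(1-\delta)$.

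**Corollary 1.** *Fix $\alpha\in(0,1)$ and let $\delta\to1$.*

*(i) In the incumbent case with $E[p]\ge b$ and $2\log^2H\le L=H^{o(1)}$, we have $R_\delta(L,\alpha)/R_\delta^*\to1/\alpha$.*

*(ii) In the general case, $R_\delta(L,0)=\Theta(H/L+\log^2H)$ for $L\ge1$. For suitable constants, if $C_\alpha\log H\le L\le H^{1/5}$, then $(c/\alpha)\log^2H\le R_\delta(L,\alpha)\le C_\alpha\log^5H$.*

### 7.2. The Initial Confidential Phase

The initial phase cannot in general be removed.

**Proposition 4.** *In the general case with $K=2$, if $(1-\alpha)E[p_1]>E[p_2]$, then $R_T(0,\alpha)=\Omega(T)$.*

## 8. Conclusion

In this model, nearly efficient exploration does not require that any review stay secret forever. What matters is how long new reviews remain unpublished. A fixed lag leaves a loss of order $1/L$ per consumer. After a short confidential phase, a proportional lag makes the total loss polylogarithmic, and against an incumbent its asymptotic price is exactly $1/\alpha$.

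Our results are asymptotic, and our policies use the priors and the horizon. The main open question is whether $O(\log^2T)$ regret is attainable under a proportional lag when all qualities are unknown.

## Appendix: Proofs

Throughout, $\ell=\log T$ and $T$ is large. The letters $c,C$ denote positive constants that may change from line to line. They depend on the priors, and in the upper bounds of Propositions 1 and 3 also on the fixed parameters of the policy.

We may draw each provider's successive outcomes in advance on a *tape*. A *state* $(n,r)$ is a Beta distribution with mean $r$ and positive integer parameters summing to $n$. We write $r'$ for the mean after $m$ further reviews. The Bernoulli divergence satisfies
$$\max\Big\{2(x-y)^2,\ \frac{(x-y)^2}{2\max\{x,y\}}\Big\}\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)},\qquad \partial_y\mathrm{kl}(x,y)=\frac{y-x}{y(1-y)}.$$
Every difference $p_i-p_j$ with $i\ne j$ has a bounded prior density.

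### Supporting Results

**Lemma 2.** *(i) In state $(n,r)$, $P(p\ge y)\le e^{-n\,\mathrm{kl}(r,y)}$ for $y\ge r$, and symmetrically for $y\le r$.*

*(ii) For any $y\in(0,1)$, the probability of exactly $k$ successes in $m$ further reviews is at least*
$$(n+m+1)^{-3}\exp\{-n\,\mathrm{kl}(r,y)-m\,\mathrm{kl}(k/m,y)\}.$$
*If $m\le n$ and both $r$ and $k/m$ lie in a fixed compact subset of $(0,1)$, the prefactor can be replaced by $c/\sqrt m$.*

*(iii) Let $F$ be the event that the averages of the first $m$ tape entries of $i$ and $j$ fail to rank $p_i,p_j$ correctly, where the incumbent's average is taken to be $b$. Then $E[|p_i-p_j|\mathbf 1_F]\le C/m$. In the general case, if $S$ is the set of providers with at least $m$ reviews before period $t$, then*
$$v_t\le E\big[p^*-\max_{i\in S}p_i\big]+C/m,\qquad\text{where }\max\emptyset=0.$$

*Proof.* (i) We have $P(p\ge y)=P(\mathrm{Bin}(n-1,y)\le nr-1)\le P(\mathrm{Bin}(n,y)\le nr)$. Apply the Chernoff bound.

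(ii) With $n'=n+m$ and $r'=(nr+k)/n'$, the probability equals
$$\binom mk\,\frac{nr(1-r)\binom n{nr}}{n'r'(1-r')\binom{n'}{n'r'}}.$$
Let $\mathsf H$ be the binary entropy. Use $e^{n\mathsf H(r)}/(n+1)\le\binom n{nr}\le e^{n\mathsf H(r)}$ for the first claim and Stirling's formula for the second, together with
$$n'\mathsf H(r')-n\mathsf H(r)-m\mathsf H(k/m)=\min_y\{n\,\mathrm{kl}(r,y)+m\,\mathrm{kl}(k/m,y)\}.$$

(iii) By Hoeffding's inequality, a gap $u$ is misranked with probability at most $e^{-mu^2}$. Integrate $ue^{-mu^2}$ against a bounded density. For the last claim, compare the leader with the member of $S$ whose first $m$ reviews are best. ∎

In the incumbent case, define for a state of $A$
$$z=1+n(r-b)^2,\qquad g_m=E(r'-b)^+-(r-b)^+,\qquad V=E(p-b)^+-(r-b)^+.$$
The *gain* $g_m$ increases to $V$ as $m\to\infty$. The difference $V-g_m$ is the least expected loss from choosing a provider after $m$ further reviews.

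**Lemma 3.** *Fix $\varepsilon,\eta\in(0,1)$. There is $C_0\ge1$ such that every state with $n\ge C_0z$ satisfies:*

*(i) $g_{\lceil\eta n\rceil}\ge e^{-C_0z}/\sqrt n$;*

*(ii) $g_m\ge(1-\varepsilon)V$ for $m\ge C_0nz$;*

*(iii) if $r<b$, then $V\le e^{-n\,\mathrm{kl}(r,b)}/\sqrt n$.*

*Proof.* (i) Let $m=\lceil\eta n\rceil$. The gain is the expectation of $|r'-b|$ on the event that $r'$ crosses $b$. At least $\sqrt n-1$ success counts $k$ put $r'$ across $b$ at a distance between $n^{-1/2}$ and $2n^{-1/2}$. Each has $|k-mb|\le C\sqrt{nz}$. When $n/z$ is large, Lemma 2(ii) with $y=b$ gives each a probability of at least $e^{-Cz}/\sqrt n$.

(ii) The posterior density $\psi$ is log-concave, with
$$(\log\psi)'(y)=\frac{n(r-y)+2y-1}{y(1-y)}.$$
For $|y-b|\le n^{-1/2}$, this is at most $Q=C\sqrt{nz}\ge\sqrt n$ in absolute value. Hence $V\ge c\psi(b)/Q^2$, and $\psi(y)\le\psi(b)e^{Q|y-b|}$ for all $y$. Deciding by the average of the new reviews shows that, for $m\ge Q^2$,
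$$V-g_m\le\int|y-b|e^{-2m(y-b)^2}\psi(y)\,dy\le C\psi(b)/m.$$
This is at most $\varepsilon V$ once $m\ge CQ^2/\varepsilon$.

(iii) Integrate Lemma 2(i) over $y\ge b$, using $\mathrm{kl}(r,y)\ge\mathrm{kl}(r,b)+2(y-b)^2$. ∎

The remaining lemmas concern the general case. Put $\mathrm{lead}_t^i=(r_t^i-\max_{j\ne i}r_t^j)^+$.

**Lemma 4.** *There are $t_*$ and $\gamma\in(0,1)$ such that any policy that is myopic before period $t_*$ has $E[\mathrm{lead}_t^i]\ge\gamma$ for all $i$ and all $t\ge t_*$.*

*Proof.* If every review is a failure, myopic play uses each provider infinitely often and all means tend to zero. Follow this path until all means are below $1/(4K)$ and $i$ is chosen, and let $i$ succeed from then on. For large $t_*$, this defines an event $F\in\mathcal F_{t_*}$ of positive probability on which $r^i_{t_*}\ge3/4$. By the martingale property,
$$E[\mathrm{lead}_t^i]\ge E\Big[\Big(r_t^i-\sum_{j\ne i}r_t^j\Big)\mathbf 1_F\Big]\ge P(F)/2.\qquad∎$$

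The *interval* of a state is $I=\{y:n\,\mathrm{kl}(r,y)\le3\ell\}$. By Lemma 2(i), it misses the true quality with posterior probability at most $2T^{-3}$.

**Lemma 5.** *For each $\Gamma\ge1$ there is $C$ such that, whenever $C\ell\le m\le T$ and $y\in(0,1)$, some $y'$ has the following properties for all states with $n\le\Gamma m$:*

*(i) $P(r'>r)\ge T^{-C}$ and $P(r'<r)\ge T^{-C}$;*

*(ii) if $\max I\ge y$, then $P(r'>y')\ge T^{-C}$;*

*(iii) if $\min I\le y$, then $P(r'<y')\ge T^{-C}$.*

*Proof.* By Jensen's inequality, $E(r'-r)^+=E(r-r')^+$ is at least its value after one review, which is $r(1-r)/(n+1)\ge1/(2n(n+1))$. This proves (i).

By the symmetry between successes and failures, assume $y\le1/2$. Let $\Gamma'=8(12\Gamma+7)$ and $y'=y+\Gamma'\ell/m$. Take $C\ge8\Gamma\Gamma'$, so that $y'\le3/4$. If $y\in I$, the lower bound on the divergence gives
$$n|r-y|\le6\ell+\sqrt{6\ell\Gamma my}\le my'/8-1.\tag{2}$$

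By (i), we need only consider $r<y'$ in (ii) and $r>y'$ in (iii). In the first case $y\in I$ or $y\le r<y'$. In the second case $y\in I$. Let $k$ be the nearest integer strictly above $my'+n(y'-r)$ in the first case, and strictly below it in the second. Then $k$ successes move the mean across $y'$.

Inequality (2) and $n(y'-y)\le\Gamma\Gamma'\ell\le m/8$ give $0\le k\le m$. Since $\ell\le my'$, they also give $|k-my'|=O(\sqrt{\ell my'})$, so $m\,\mathrm{kl}(k/m,y')=O(\ell)$. Finally, $\partial_x\mathrm{kl}(r,x)\le4$ for $x\le3/4$, so $n\,\mathrm{kl}(r,y')\le3\ell+4\Gamma\Gamma'\ell$. Apply Lemma 2(ii). ∎

Let $\sigma_m$ be the first period that begins with at least $m$ reviews of both providers 1 and 2, with $\sigma_m=\infty$ if there is none. Define
$$Y_t=(r_t^2-r_t^1)^+\mathbf 1\{a_t=1\}+(r_t^1-r_t^2)^+\mathbf 1\{a_t=2\},$$
$$X_m=E\Big[\mathbf 1\{4\le\sqrt m\,|p_1-p_2|\le7\}\sum_{\sigma_m+m\le t\le T}Y_t\Big].$$

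**Lemma 6.** *For every policy, incentive-compatible or not, and all integers $m\ge C$ and $J\ge9$ with $Jm\le T/2$,*
$$\frac{X_m}{J-8}+e^{CJ}\,\frac{mR}T\ge c.\tag{3}$$
*Consequently, if $R\le\ell^3$, then $\sum_{T^{1/3}\le t\le T}\xi_t\ge c\ell^2$.*

*Proof.* Let $h=m^{-1/2}$, and let $r^i(k)$ be the posterior mean after $k$ entries of tape $i$. Let $\mathcal G$ be generated by the policy's coins, the first $m$ entries of tapes 1 and 2, and the qualities and tapes of all other providers. Let $j\in\{1,2\}$ be the first of the two to collect $m$ reviews, with $j=1$ if neither does, and let $i$ be the other. These labels are $\mathcal G$-measurable. Given $\mathcal G$, the qualities $p_1,p_2$ have independent Beta posteriors.

Let $G\in\mathcal G$ be the event that $r^1(m),r^2(m)\in[0.4,0.6]$, that they differ by at most $h$, and that all other qualities are at most $0.3$. Each success count in this range has probability at least $c/m$, so $P(G)\ge ch$. Condition on an outcome of $\mathcal G$ in $G$, and put $y=r^j(m)$. By Stirling's formula, the density of $p_i$ is at least $c/h$ on $[y-6h,y+3h]$.

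Let $F$ be the event that $|r^j(k)-y|\le h$ for all $k\ge m$. It has probability at least $3/4$ by Doob's inequality, and it implies $|p_j-y|\le h$. Let $\zeta(w)$ be the probability, given $p_i=w$, that $F$ occurs and $i$ is used fewer than $Jm$ times. Fix $w\in[y-6h,y-5h]$.

*Case 1: $\zeta(w)\le1/2$.* Condition on $p_i=w$. By Hoeffding's maximal inequality, with probability at least $1-e^{-14}$ the average of entries $m+1,\dots,k$ of tape $i$ is at most $w+h$ for every $k\ge8m$. For such $k$, the mean $r^i(k)$ puts weight at most $2/9$ on $r^i(m)\le w+7h$. Hence $r^i(k)\le w+3h\le y-2h$. With probability at least $1/5$, there are therefore at least $(J-8)m$ periods counted in $X_m$ with $Y_t\ge h$. The conditional contribution to $X_m$ is at least $(J-8)/(5h)$.

*Case 2: $\zeta(w)>1/2$.* The event defining $\zeta$ depends on at most $Jm$ entries of tape $i$. On these entries, the likelihood ratio of $w$ to $w+8h$ has second moment at most $(1+Ch^2)^{Jm}\le e^{CJ}$. By Cauchy–Schwarz, $\zeta(w+8h)\ge e^{-CJ}/4$. When $p_i=w+8h$ and $F$ occurs, provider $i$ is best by at least $h$. The conditional regret is then at least $e^{-CJ}hT/8$.

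Integrating over $w$ and over $G$ proves (3).

Now suppose $R\le\ell^3$. Take $J=\lfloor\ell/(4C)\rfloor$, and let $m$ range over the powers of 4 in $[T^{1/3},T^{1/2}]$. The second term of (3) tends to zero, so each $X_m\ge c\ell$. The corresponding ranges of $|p_1-p_2|$ are disjoint, and $EY_t\le\xi_t$. Summing over $m$ proves the last claim. ∎

### Proof of Lemma 1

In (1), take $j$ to be the leader in period $s(t)$ and sum over $i$. This gives $E[p_{a_t}]\ge E[\max_jr^j_{s(t)}]$, which is the first claim.

For $t>L/\alpha$ we have $s(t)=\lceil\beta t\rceil$. Since $v$ is nonincreasing,
$$\sum_{t\le T}v_{\lceil\beta t\rceil}\le\int_0^Tv_{\lceil\beta x\rceil}\,dx\le\frac1\beta\sum_{t\le T}v_t.$$
Thus $\Xi=\sum_{t>L/\alpha}\xi_t$ satisfies $\Xi\le(\alpha/\beta)\sum_tv_t$, and $R\ge\Xi+\sum_tv_t\ge\Xi/\alpha$. ∎

### Proof of Proposition 1

Let $N$ be the number of times $A$ is used.

**Lower bound.** We may assume $R\le\ell^3$. Fix a small $\varepsilon>0$, and let $T^{-1/2+\varepsilon}\le u\le T^{-\varepsilon}$. Considering the regret from qualities in $[b+\varepsilon u,b+2\varepsilon u]$ shows that some $p'$ in this interval has
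$$P_{p'}(N\le T/2)\le C\ell^3/(\varepsilon^2u^2T).$$
The Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1) give
$$P_{b-u}(N>T/2)+P_{p'}(N\le T/2)\ge\tfrac12\exp\{-E_{b-u}[N]\,\mathrm{kl}(b-u,p')\}.$$
Either $E_{b-u}N>\ell^3/u^2$, or the first probability is at most $2\ell^3/(u^2T)$. In both cases, uniformly in $u$,
$$E_{b-u}N\ge(1-o(1))\,\frac{2b(1-b)\log(Tu^2)}{(1+2\varepsilon)^2u^2}.$$
Since $L=T^{o(1)}$, the same bound holds for the number $N'$ of uses after period $L/\alpha$. Multiplying by $u\varphi(b-u)$, integrating, and letting $\varepsilon\to0$, we obtain
$$E[(b-p)^+N']\ge(\kappa-o(1))\ell^2.\tag{4}$$
Incentives have not been used, so $R_T^*\ge(\kappa-o(1))\ell^2$.

In any state, $E(b-p)^+=(b-r)^++V$. Provider $A$ is used at most once at each position $k$ of its tape, and the expectation of $V$ at that position is at most $C/(k+1)$ by Lemma 2(iii). The left side of (4) is therefore at most $\sum_{t>L/\alpha}\xi_t+C\ell$. Lemma 1 now gives $R\ge(\kappa/\alpha-o(1))\ell^2$ for every ICRP.

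**Upper bound.** Fix $\varepsilon\in(0,1/10]$, and choose $\eta\in(0,\varepsilon)$ such that
$$(1+3\eta)^2\le1/\beta,\qquad(1+3\eta)\big(1+\eta+(1-2\varepsilon)\alpha/\beta\big)\le1/\beta.\tag{5}$$
Take $C_0$ from Lemma 3, and let $\lambda=(\log\ell)^2$.

*Step 1: The policy.* A *run* is a block of consecutive recommendations of $A$ whose length $m$ is fixed when it starts. Its gain is $g_m$ in its starting state. Outside runs, the platform recommends $B$. The first run starts in period 1 and has length $\lceil20C_0\ell\rceil$. Its gain is at least a positive constant.

The period following a run is a *checkpoint*, and that run is its *parent*. Write $\sigma^-$ for the parent's starting period, $g^-$ for its gain, and $z^-$ for its starting value of $z$. For the first run, set $z^-=1$. In state $(n,r)$, a *short run* has length $\lceil\eta n\rceil$ and gain $\underline g$. A *long run* has length $m=\lceil C_0nz\rceil$ and gain $g$.

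At a checkpoint in period $\tau$, apply the first rule that fits.

**Rule 1.** If $r\ge b$, start a short run immediately.

**Rule 2.** If $n\,\mathrm{kl}(r,b)\ge\log(T/n)$ or $z^->20\ell$, recommend $B$ forever. The checkpoint is *terminal*.

At any remaining checkpoint, $z\le\ell$ and Lemma 3 applies. Call the checkpoint *ripe* if $z\ge\lambda^2$, and put
$$\Delta=b-r,\qquad M=\Big\lceil\frac{(1+\varepsilon)\log(T/n)}{\mathrm{kl}(r,b)}\Big\rceil,\qquad W=\Big\lceil\frac{M\Delta}{(1-\varepsilon)g^-}\Big\rceil.$$

**Rule 3.** Suppose that the checkpoint is ripe, that $V\le\varepsilon g^-$, and that
$$(1+3\eta)(\tau+W+M)\le\max\{\ell^2,\sigma^-/\beta\}.\tag{6}$$
Start a run of length $M$ in a uniformly random period among $\tau,\dots,\tau+W-1$.

**Rule 4.** Otherwise, put $\theta=\min\{1,\varepsilon g/\Delta\}$ and define
$$\tau_0=\tau,\qquad\tau_{j+1}=\tau_j+\lceil2\eta\tau_j\rceil,$$
$$q_0=\min\{e^{-\lambda},\varepsilon g^-/\Delta\},\qquad q_{j+1}=q_j\min\{1/2,\varepsilon\underline g/\Delta\},\qquad J_j=1+\Big\lceil\frac{\log(1/q_j)}{\log(1+\theta)}\Big\rceil.$$
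Let $j^*$ be the first $j$ for which

- (a) $mJ_j\le\eta\tau_j$, and
- (b) if the checkpoint is ripe, $\tau_j\ge(1+5\varepsilon)(\beta/\alpha)M\Delta/g$.

Draw exactly one run, as follows. For $j<j^*$, a short run starts at $\tau_j$ with probability $q_j$. Otherwise a long run starts at one of the dates $\tau_{j^*}+km$, $k\ge0$. The probability that a long run starts with index at most $k$ is
$$\min\Big\{q_{j^*}(1+\theta)^k,\ 1-\sum_{j<j^*}q_j\Big\}.$$

Here $j^*$ is finite, because $J_j$ grows linearly and $\tau_j$ geometrically. For large $T$ we have $n\le2\tau$ and $\tau_{j+1}\le(1+3\eta)\tau_j$. The possible runs under Rule 4 thus occupy disjoint periods, and all end before $\tau_{j^*}+mJ_{j^*}\le\tau_{j^*+1}$. Since $M>n$ under Rule 3, every run from a checkpoint has length at least $\eta n$. Hence $n$ grows geometrically, and there are $O(\ell)$ checkpoints by period $T$.

*Step 2: Incentive compatibility.* Fix $t$, and let $s=s(t)$. By (5), (6) and $L\ge\ell^2$, any run covering $t$ started at or after $s$. Let $\bar r$ be the mean at the last checkpoint up to $t$, or the prior mean if there is none. When $\bar r\ge b$, a run covers $t$. Whether a given run covers $t$ is known when it starts, so
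$$E[(p-b)\mathbf 1\{a_t=A\}\mid\mathcal F_s]=E[(\bar r-b)^+\mid\mathcal F_s]-E[(b-\bar r)^+\mathbf 1\{a_t=A\}\mid\mathcal F_s].\tag{7}$$

Let $G$ be the sum of the gains of runs lying entirely within periods $s,\dots,t-1$. Telescope $(\bar r-b)^+-(r^A_s-b)^+$ over runs. The remainder of a run already in progress at $s$ contributes a nonnegative expectation. Every other run contributes its gain, because its inclusion is known when it starts. The first term on the right of (7) is therefore at least $(r_s^A-b)^++E[G\mid\mathcal F_s]$.

The second term is a sum over checkpoints of the *cost*, defined as $\Delta$ times the probability that the checkpoint's run covers $t$. We bound it in three cases.

- Under Rule 3, the cost is at most $\Delta M/W\le(1-\varepsilon)g^-$. For the run at $\tau_0$ under Rule 4, it is $\Delta q_0\le(1-\varepsilon)g^-$. In both situations the parent started in a period hidden at $t$, so it is counted in $G$. For Rule 3 this follows from (6). For Rule 4 it follows from (5), from (6) at the preceding checkpoint, or from $L\ge\ell^2$, according to the type of parent.
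- For the run at $\tau_j$ with $1\le j\le j^*$, the cost is $\Delta q_j\le\varepsilon\underline gq_{j-1}$. The alternative run at $\tau_{j-1}$ would be complete, and hidden at $t$ by (5).
- For a long run with index $k\ge1$, the cost is at most $\varepsilon g$ times the probability of an earlier long run. Any such run would also be complete and hidden at $t$.

In the last two cases, the cost is at most $\varepsilon$ times the expected contribution of the checkpoint's own run to $G$. If the checkpoint precedes $s$ and its run has not started before $s$, conditioning on $\mathcal F_s$ divides both sides by the same probability.

Each run is thus charged at most a fraction $1-\varepsilon$ of its gain as a parent, and at most a fraction $\varepsilon$ otherwise. The second term in (7) is at most $E[G\mid\mathcal F_s]$, so (7) is at least $(r_s^A-b)^+$. This gives (1) for recommendations of $A$. Subtracting $r_s^A-b$ gives (1) for recommendations of $B$.

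*Step 3: The cost of waiting.* Let $w$ be the number of periods up to $T$ spent recommending $B$ at a checkpoint. Then $R=E\Psi$, where
$$\Psi=(b-p)^+N+\sum_{\text{checkpoints}}Vw\le T.$$
Under the first condition of Rule 2, Lemma 3(iii) gives $Vw\le\sqrt n$. Under Rule 3, $Vw\le2\varepsilon M\Delta$.

Under Rule 4, let $Z=\max\{\lambda,z,z^-\}$. Lemma 3(i) and $\Delta\le\sqrt{z/n}$ give $\theta\ge e^{-CZ}$ and $\log(1/q_j)\le CZ(j+1)$. Hence $mJ_j\le ne^{CZ}(j+1)$. At a ripe checkpoint we also have $M\Delta/g\le ne^{CZ}$, since $\ell\le e^\lambda$. As $\tau_j\ge(n/2)(1+2\eta)^j$, it follows that $j^*\le CZ$.

Lemma 3(ii) and (iii) give $V/\theta\le C\sqrt{z/n}$. Therefore $VmJ_j\le CZ^4\sqrt n$ for $j\le j^*$. If $j^*=0$, then $w\le mJ_0$. Otherwise $w\le(1+3\eta)^2\tau_{j^*-1}$, and (a) or (b) fails at $j^*-1$. In either case,
$$Vw\le CZ^4\sqrt n+\mathbf 1\{\text{ripe}\}\,(1+O(\varepsilon))\frac\beta\alpha M\Delta,\tag{8}$$
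where the constant in $O(\varepsilon)$ is absolute.

*Step 4: Atypical paths.* Let $u=|p-b|$ and $\bar u=\max\{u,T^{-1/2}\}$, so that $E[1/\bar u]=O(\ell)$. Let $\mathcal E(y)$ be the event that $|r-p|\le\sqrt{y/n}$ in every state along the first $T$ tape entries. For large $y$, Hoeffding's maximal inequality on dyadic ranges gives $P(\mathcal E(y)^c\mid p)\le C\ell e^{-y/2}$. The complement of $\mathcal E(4\ell)$ thus contributes $o(1)$ to $E\Psi$.

Now work on $\mathcal E(4\ell)$. A run with $z^->20\ell$ starts above $b$ and ends above $b$, so the second condition of Rule 2 never applies. Every nonterminal checkpoint with $r<b$ has $n\le9\ell/u^2$. So does every checkpoint at which $r$ and $p$ lie on opposite sides of $b$. Each run multiplies $n$ by at most $C\ell$. Hence $n\le C\ell^2/\bar u^2$ at all checkpoints with $r<b$, and $N\le C\ell^2/\bar u^2$ if $p<b$. At ripe checkpoints, $M\Delta\le C\ell\sqrt n$. Step 3 now gives $\Psi\le\ell^C/\bar u$.

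Call a path *typical* if $\mathcal E(\lambda)$ holds and Rule 4 never draws a short run. Given $p$, an atypical path has probability at most $C\ell e^{-\lambda/2}$, which is smaller than every negative power of $\ell$. Atypical paths therefore contribute $o(1)$ to $E\Psi$.

*Step 5: Typical paths.* Before the first ripe checkpoint, each nonterminal checkpoint with $r<b$ has $z<\lambda^2$. A checkpoint with $r\ge b$ whose successor has $r<b$ has $z\le1+4\lambda$. A run from either kind of checkpoint multiplies $n$ by at most $C\lambda^2$ and moves $r$ by at most $2\sqrt{\lambda/n}$. The first ripe checkpoint therefore has $z\le C\lambda^4$, unless it directly follows the first run. In that case $V\le n^{-1/2}\le\varepsilon g^-$ and $M+W=O(\ell^2/\lambda^2)$, so Rule 3 applies.

At a ripe checkpoint, $\sqrt{\lambda/n}=o(\Delta)$. Thus $p<b$ and $n\ge u^{-2}$. From then on, uniformly,
$$b-r=(1+o(1))u,\qquad\mathrm{kl}(r,b)=(1+o(1))\,\mathrm{kl}(p,b).$$
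In particular, a run under Rule 3 leads to a terminal checkpoint.

Suppose instead that Rule 4 applies at the first ripe checkpoint. Its long run starts in some period $\sigma\ge\tau_{j^*}$ and leads to a checkpoint whose quantities we mark with primes. We claim that this checkpoint is terminal or falls under Rule 3. If it is not terminal, then $z'\ge z^2/2$, so it is ripe, and Lemma 3 gives
$$V'\le e^{-2(z'-1)}/\sqrt n\le\varepsilon g.$$
Also $M'\le(1+o(1))M$ and $g\le V=o(\Delta)$. By (b),
$$W'+M'\le(1+o(1))\frac{M\Delta}{(1-\varepsilon)g}\le(1-2\varepsilon)\frac\alpha\beta\sigma.$$
Since $\tau'\le(1+\eta)\sigma$, condition (6) follows from (5). This proves the claim.

A typical path thus has at most one ripe checkpoint under Rule 4 and at most one checkpoint under Rule 3. Moreover, $Z\le C\lambda^4$ whenever (8) is used. Define
$$f(p)=\mathbf 1\{p<b\}\,\frac{u\log^+(Tu^2)}{\mathrm{kl}(p,b)}.$$
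Each ripe checkpoint has $M\Delta\le(1+2\varepsilon)f(p)+1$. If $p<b$, all nonterminal checkpoints before the first ripe one have $n\le4\lambda^2/u^2$, and hence
$$N\le C\ell+C\lambda^8/\bar u^2+(1+2\varepsilon)f(p)/u.$$
If $p\ge b$, checkpoints with $r<b$ have $n\le C\lambda/\bar u^2$. In both cases, geometric growth shows that $\sum\sqrt n$ over checkpoints with $r<b$ is at most $C\sqrt\ell/\bar u$. Step 3 yields
$$\Psi\le(1+O(\varepsilon))\Big(1+\frac\beta\alpha\Big)f(p)+C\ell+C\lambda^{16}\sqrt\ell/\bar u.$$
The last two terms have expectation $o(\ell^2)$, while
$$Ef(p)\sim2b(1-b)\varphi(b)\int_{T^{-1/2}}^1\frac{\log(Tu^2)}u\,du=\kappa\ell^2.$$
Letting $\varepsilon\to0$ gives $R_T(L,\alpha)\le(\kappa/\alpha+o(1))\ell^2$. Since $R_T^*\le R_T(L,\alpha)$ for every $\alpha<1$, we also obtain $R_T^*\le(\kappa+o(1))\ell^2$. ∎

### Proof of Proposition 2

**Lower bound.** Lemma 6 gives $R\ge c\ell^2$ for every policy. Now take an ICRP, and write $D_t=r_t^1-r_t^2$ and $s=t-L\ge1$. Constraint (1) for recommending 1 over 2 implies $E[Y_t\mid\mathcal F_s]\le E[D_t^+\mid\mathcal F_s]$. The reverse constraint gives the same bound with $D_t^-$. Taking the smaller bound,
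$$E[Y_t\mid\mathcal F_s]\le\tfrac12E\big[|D_t|-|D_s|\mid\mathcal F_s\big].$$

Let $m\ge L$. Multiply by $\mathbf 1\{\sigma_m\le s\}$, take expectations, and sum over $t$. Each increment of the increasing compensator of the submartingale $|D_t|$ is counted at most $L$ times. Hence
$$X_m\le\frac L2\,E\big[(|p_1-p_2|-|D_{\sigma_m}|)\mathbf 1\{\sigma_m\le T\}\big]\le\frac{CL}m.$$
The last step uses Lemma 2(iii), since the first $m$ reviews of both providers are known at $\sigma_m$.

Take $J=9$ in (3), and let $m$ be a sufficiently large constant multiple of $L$. If $18m\le T$, we obtain $R\ge cT/L$. Otherwise $T/L$ is bounded, and $R\ge c\ell^2$ suffices.

**Upper bound.** We may assume $L\le T$. In each period $t_*\le t\le L$, independently with probability $\gamma/2$, recommend the next step of successive elimination (Even-Dar et al. 2006). In all other periods, act myopically. Nothing is published by period $L$. By Lemma 4, the left side of (1) in these periods is at least $(1-\gamma/2)\gamma-\gamma/2\ge0$. The policy is therefore an ICRP.

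Successive elimination cycles through the surviving providers, using its own observations. After $k$ rounds, it drops those whose average is more than $2\sqrt{2\ell/k}$ below the highest. By Hoeffding's inequality, with probability $1-O(T^{-3})$ the best provider survives and a provider with gap $u$ is used at most $C\ell/u^2$ times. Integrating $\min\{C\ell/u,Tu\}$ shows that these steps cost $O(\ell^2)$.

Before period $t\le L$, with probability at least $1-C/t$, every survivor has at least $ct$ reviews. Lemma 2(iii) and monotonicity give $v_t\le C/\min\{t,L\}$ for all $t$. The myopic periods thus cost $O(\ell+T/L)$. Taking $L=T$ also gives $R_T^*=O(\ell^2)$. ∎

### Proof of Proposition 3

Part (ii) is immediate for large $T$ if $R>\ell^3$. Otherwise it follows from Lemmas 1 and 6, because $L/\alpha<T^{1/3}$. We prove part (i).

*Step 1: The policy.* Choose $\eta>0$ with $3K\eta\le1/10$ and $(1+3K\eta)^2\le1/\beta$. Epoch $k$ consists of periods $t_k,\dots,t_{k+1}-1$, where
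$$t_0=1,\qquad t_1=\lceil C_1\ell\rceil,\qquad m_k=\lfloor\eta t_k\rfloor,\qquad t_{k+1}=t_k+3Km_k\quad(k\ge1).$$
There are $O(\ell)$ epochs, and $m_{k+1}\le\frac65m_k$. All states in epoch $k\ge1$ have $n\le\Gamma m_k$ with $\Gamma=2/\eta$. Choose $C_1$ large enough for Lemma 5 to apply. If $L\ge t_2$, which is $O(\ell)$, every period $t$ in epoch $k\ge1$ has $s(t)\le t_{k-1}$.

Provider $i$ is *alive* in epoch $k$ if $\max I_i\ge\max_j\min I_j$ at each of $t_1,\dots,t_k$. With probability $1-O(T^{-2})$, the best provider is alive in every epoch. Put $\varepsilon_k=T^{-C_2k}$, with $C_2$ chosen below.

Epoch 0 is myopic. At the start of epoch $k\ge1$, set $m=m_k$ and independently draw one of the following modes.

- **Exploit**, with probability $1/2$. Recommend the period-$t_k$ leader throughout.
- **Probe $i$**, with probability $\varepsilon_k$ for each $i$. If $i$ is not alive, exploit. Otherwise split the epoch into $3K$ blocks of length $m$. Recommend $i$ in the first block. In each later block, recommend the provider that leads at the start of that block.
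- **Explore**, with the remaining probability, which is at least $1/3$.

In explore mode, first act myopically for $Km$ periods. Let $\tau\le t_k+Km$ be the first period of the epoch in which the leader has at least $m$ reviews. Call this leader $j$, and put $\bar r=r_\tau^j$. After these $Km$ periods, give each $i\ne j$ its own window of $2m$ periods.

If $i$ is alive, a *trial* of $i$ may start in its window. The trial recommends $i$ until the window ends, or until the average of the trial's first $h$ reviews falls below $\bar r-\sqrt{2\ell/h}$ for some $h$. All periods outside trials are myopic. To specify the starting time, define for a trial unrestricted by the window
$$V_i=E[(p_i-\bar r)^+\mid\mathcal F_\tau],$$
$$\rho_h=V_i-E[(p_i-\bar r)\mathbf 1\{\text{not stopped after }h\text{ reviews}\}\mid\mathcal F_\tau]\ge0,\qquad U_i=1+\sum_{h=0}^{2m-1}\rho_h.$$
Using a fresh coin, start the trial at or before offset $w\in\{0,\dots,2m-1\}$ with probability
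$$Q_w=\min\{1,(\varepsilon_k/U_i)(1+V_i/U_i)^w\}.$$

*Step 2: Incentive compatibility.* Let $q_0=Q_0$ and $q_w=Q_w-Q_{w-1}$. Then $q_0=\varepsilon_k/U_i$, and $q_w\le V_iQ_{w-1}/U_i$ for $w\ge1$. Given $\mathcal F_\tau$, a trial of $i$ is independent of every other quality $p_l$, and $r_\tau^l\le\bar r$. At offset $w$, its contribution to $E[(p_i-p_l)\mathbf 1\{a_t=i\}\mid\mathcal F_\tau]$ is therefore at least
$$\sum_{y\le w}q_y(V_i-\rho_{w-y})\ge V_iQ_w-U_i\max_{y\le w}q_y\ge-\varepsilon_k.$$
The first block of a probe of $i$, weighted by its probability, contributes at least $-\varepsilon_k$. Every other recommendation names the provider that led when that recommendation was decided, and so contributes a nonnegative amount. For $t$ in epoch $k$ and $l\ne i$, it follows that
$$E[(p_i-p_l)\mathbf 1\{a_t=i\}\mid\mathcal F_{t_k}]\ge\tfrac12\,\mathrm{lead}^i_{t_k}-2\varepsilon_k\mathbf 1\{i\text{ is alive in epoch }k\}.\tag{9}$$

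Consider a probe of an alive provider $i$. Apply Lemma 5 with $y=\max_l\min I_l$, evaluated at the start of the epoch. With probability at least $T^{-C}$, all of the following occur:

- the first block raises the mean of $i$ above $y'$;
- each block given to a rival lowers that rival's mean below $y'$;
- each later block given to $i$ strictly raises its mean.

On this event each rival is used in at most one block, so Lemma 5(iii) applies to it when needed. Provider $i$ ends as the strict leader. The means are fractions with denominators at most $2T$, so its lead is at least $(2T)^{-2}$. Hence, for some $C_3$ independent of $C_2$ and all $k\ge2$,
$$E[\mathrm{lead}^i_{t_k}\mid\mathcal F_{t_{k-1}}]\ge\varepsilon_{k-1}T^{-C_3}\mathbf 1\{i\text{ is alive in epoch }k-1\}.$$
Take $C_2=C_3+1$. Since the set of alive providers only shrinks, the right side of (9) has nonnegative expectation given $\mathcal F_{t_{k-1}}$. For $k=1$, the same conclusion follows from Lemma 4. The policy is an ICRP.

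*Step 3: Learning in one epoch.* Condition on explore mode, and let $\omega=\sqrt{2\ell/m}$. Outside an event of probability $O(T^{-2})$, the best provider is alive, $|\bar r-p_j|\le\omega$, and no trial with $p_i\ge\bar r$ is stopped by its average.

We first bound $U_i$ for $i\ne j$. The sum $\sum_h\rho_h$ is the regret of a $2m$-period trial against a known alternative $\bar r$. By Hoeffding's inequality, this regret is at most 1 if $p_i\ge\bar r$, and at most $\min\{C\ell/u,2mu\}$ if $u=\bar r-p_i>0$. When $|\bar r-p_j|\le\omega$, the latter bound is at most $C\ell/|p_i-p_j|$ if $|p_i-p_j|\ge2\omega$, and at most $6m\omega$ otherwise. Summing over the possible values of $j$ and integrating gives
$$E[U_i\mathbf 1\{i\ne j\}]\le C\ell^2.$$

Since $\log(U_i/\varepsilon_k)\le C\ell^2$, we have $Q_m=1$ unless $V_i\le C\ell^2U_i/m$. Let $S$ be the set of providers with at least $m$ reviews at the end of the epoch. It contains $j$. Suppose that the best provider $i$ is not in $S$, and exclude the exceptional event above.

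If $p_i-p_j\le2\omega$, the total contribution to $E[p^*-\max_{l\in S}p_l]$ is $O(\omega^2)$. Otherwise $0<p_i-p_j\le2(p_i-\bar r)$. The trial of $i$ cannot then have started by offset $m$, so $V_i\le C\ell^2U_i/m$. Therefore
$$E\big[p^*-\max_{l\in S}p_l\big]\le C\omega^2+2\sum_iE\big[V_i\mathbf 1\{i\ne j,\ V_i\le C\ell^2U_i/m\}\big]\le C\ell^4/m.$$

*Step 4: Regret.* Step 3 and Lemma 2(iii) give $v_{t_{k+1}}\le\frac23v_{t_k}+C\ell^4/m_k$. Thus
$$m_{k+1}v_{t_{k+1}}\le\tfrac45m_kv_{t_k}+C\ell^4.$$
Since $m_1=O(\ell)$, we have $m_kv_{t_k}=O(\ell^4)$ for all $k$. Step 2 verified (1) given $\mathcal F_{t_{k-1}}$, so the proof of Lemma 1 bounds the regret of each period in epoch $k\ge2$ by $v_{t_{k-1}}$. Each epoch therefore costs $O(\ell^4)$, and the total is $O(\ell^5)$. ∎

### Proof of Corollary 1

Discounted regret is at least $\delta^T$ times the regret in the first $T$ periods. Take $T=\lceil H\rceil$ for the fixed-lag lower bound, and $T=\lfloor H/\log H\rfloor$ for the other lower bounds.

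For the upper bounds, use the policy for $T=\lceil H\log H\rceil$ and act myopically afterwards. The later periods cost at most $\delta^TH\le1$. With a fixed lag, the bound $v_t\le C/\min\{t,L\}$ for $t\le T$ makes the discounted cost of myopic periods $O(\log H+H/L)$. In every case $\log T\sim\log H$. ∎

### Proof of Proposition 4

Let $F_s\in\mathcal F_s$ be the event that only provider 1 was used before period $s$ and that $\beta r_u^1>E[p_2]$ for all $u\le s$. We show by induction that on $F_{s(t)}$, provider 1 is almost surely used in every period through $t$.

Since $s(\cdot)$ is nondecreasing, the induction hypothesis covers all periods before $t$. Even if every hidden review is a failure,
$$r_t^1\ge\frac{s(t)}t\,r^1_{s(t)}\ge\beta r^1_{s(t)}>E[p_2]=r_t^2.$$
Constraint (1) then rules out recommending provider 2.

Along tape 1, the posterior mean is a bounded martingale that starts above $E[p_2]/\beta$. With positive probability it stays above this level forever. On that event $F$, which is independent of $p_2$, provider 2 is never used. Regret is at least $T\,E[(p_2-p_1)^+\mathbf 1_F]=\Omega(T)$. ∎

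## References

Bahar, G., R. Smorodinsky, M. Tennenholtz. 2016. Economic recommendation systems. *ACM Conference on Economics and Computation*. arXiv:1507.07191.

Banihashem, K., M. Hajiaghayi, S. Shin, A. Slivkins. 2023. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.

Chakarov, D., L. Cohen, N. Srebro. 2026. On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300.

Che, Y.-K., J. Hörner. 2018. Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics* **133**(2) 871–925.

Even-Dar, E., S. Mannor, Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* **7** 1079–1105.

Frazier, P., D. Kempe, J. Kleinberg, R. Kleinberg. 2014. Incentivizing exploration. *ACM Conference on Economics and Computation*.

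Immorlica, N., J. Mao, A. Slivkins, Z. S. Wu. 2020. Incentivizing exploration with selective data disclosure. *ACM Conference on Economics and Computation*. arXiv:1811.06026.

Kamenica, E., M. Gentzkow. 2011. Bayesian persuasion. *American Economic Review* **101**(6) 2590–2615.

Kremer, I., Y. Mansour, M. Perry. 2014. Implementing the "wisdom of the crowd." *Journal of Political Economy* **122**(5) 988–1012.

Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* **15**(3) 1091–1114.

Lai, T. L., H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* **6**(1) 4–22.

Lattimore, T., C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

Mansour, Y., A. Slivkins, V. Syrgkanis. 2020. Bayesian incentive-compatible bandit exploration. *Operations Research* **68**(4) 1132–1161.

Papanastasiou, Y., K. Bimpikis, N. Savva. 2018. Crowdsourcing exploration. *Management Science* **64**(4) 1727–1746.

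Sellke, M., A. Slivkins. 2023. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *Operations Research* **71**(5). arXiv:2002.00558.

Slivkins, A. 2023. Exploration and persuasion. *Online and Matching-Based Market Design*. Cambridge University Press. arXiv:2410.17086.
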